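# Dimension-free Ergodicity of Path Integral Molecular Dynamics with Singular Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular potentials are singular, whereas the known convergence rates of path integral molecular dynamics (PIMD) that are uniform in the number of beads $N$ degenerate as a singularity is sharpened. We ask which singularities are compatible with uniform-in-$N$ ergodicity. For a harmonically confined system, we prove that the preconditioned overdamped PIMD has a uniform spectral gap under a Kato-type condition, which covers Coulomb systems of either sign with vanishing softening length. For these systems the underdamped PIMD also converges uniformly, at a stretched exponential rate. For Coulomb repulsion, a uniform log-Sobolev inequality holds with no softening at all. The condition is sharp among power laws: for $g(|q|^2+\beta/N)^{-s/2}$ in the plane, the gap is uniform for every $g>0$ if and only if $s<2$.

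**AMS subject classifications:** 37A30, 60J60, 81S40, 82B31.

**Key words:** path integral molecular dynamics, Matsubara modes, Coulomb potential, Kato class, ergodicity.

## 1 Introduction

PIMD computes a quantum thermal average by sampling a classical ring polymer, and becomes exact as the number of beads $N$ tends to infinity. It is therefore important that the sampler does not slow down as $N$ grows. Preconditioned Langevin dynamics was designed for this purpose in [2], and a dimension-free contraction for preconditioned Hamiltonian Monte Carlo was proved in [3]. Ye and Zhou [1] established uniform-in-$N$ ergodicity of the preconditioned Langevin dynamics, both for the standard PIMD and for the Matsubara mode PIMD. Their potential is strongly convex up to a perturbation bounded by $M_1$, and their rates contain the factor $e^{-4\beta M_1}$.

The three-dimensional test problem of [1] is the softened Coulomb potential
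$$
V(q)=\tfrac12|q|^2+(|q|^2+\epsilon^2)^{-1/2},\qquad \epsilon=0.2 .
$$
Here the factor above equals $e^{-2\beta/\epsilon}$, which vanishes as the softening is removed. This raises the question of the present paper: *does dimension-free ergodicity survive a singularity, and if so, how strong may the singularity be?*

Existing results do not appear to answer it. The perturbation theorems of Holley–Stroock [5] and Aida–Shigekawa [6] need a bounded perturbation or exponential moments of its squared gradient. Ergodicity of singular Langevin dynamics is known in fixed dimension [7, 8]. Functional inequalities for classical mean-field Coulomb gases have recently been made uniform in the particle number [9, 10], which is a different limit. The dimension-free hypocoercivity criterion of [11] needs exponential tail bounds on the Hessian. In the opposite direction, winding numbers are a known cause of slow path integral sampling on spaces with nontrivial topology [12, 13].

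Our answer has three parts.

1. **Kato-type singularities are harmless.** The overdamped PIMD has a spectral gap that is uniform in $N$ and in the softening length. The potential may have either sign, and no derivative of it is used.
2. **More holds for Coulomb systems.** The underdamped PIMD converges uniformly in $N$. For repulsion, the relative entropy of the overdamped PIMD decays uniformly even without softening.
3. **Stronger singularities can destroy uniform ergodicity.** For $|q|^{-s}$ in the plane with $s>2$, the relaxation time of both dynamics is at least $\exp(cN^{(s-2)/(s+2)})$. Uniformity also fails at $s=2$ for large coupling.

The first proof reveals the beads one at a time. It combines the martingale proof of the Gaussian Poincaré inequality [14], a weighted martingale estimate in the tradition of [15, 16], and Khas'minskii's lemma (see [17]). The underdamped proof uses the corrector of [18], in the weak form introduced in [19]. The entropy proof uses superharmonicity and a ground state transform, as does [9], and is completed by an argument going back to Aida [20]. Throughout, the confinement is harmonic, and the constants depend on the temperature and on the strength of the interaction.

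Section 2 sets up the dynamics. Section 3 proves the ergodicity results, and Section 4 shows where they stop. Two lemmas are proved in the Appendix.

## 2 Formulation of the preconditioned PIMD

### 2.1 Boltzmann distribution of the ring polymer

Consider the Hamiltonian $\hat p^2/2+V(\hat q)$ in $\mathbb R^d$ at inverse temperature $\beta$, with
$$
V(q)=\tfrac a2|q|^2+U(q),\qquad a>0 .
$$
Let the number of modes $N$ and the number of beads $D$ be odd, and put $\tau=\beta/D$. Let $c_0,c_1,\dots$ be the real orthonormal Fourier basis on $[0,\beta]$, with frequencies $\omega_k=2\pi\lceil k/2\rceil/\beta$. The loop is $x(\cdot)=\sum_{k<N}\xi_kc_k(\cdot)$, and its beads are $x_j=x(j\tau)$, with $j$ taken modulo $D$. As in [1], the target distribution is proportional to
$$
\exp\Big\{-\frac12\sum_{k=0}^{N-1}(\nu_k^2+a)|\xi_k|^2-W\Big\},\qquad W=\tau\sum_{j=0}^{D-1}U(x_j).
$$
In the Matsubara mode PIMD, $\nu_k=\omega_k$. In the standard PIMD, $D=N$ and $\nu_k=\frac2\tau\sin\frac{\omega_k\tau}2$. We only use that $\omega_k/2\le\nu_k\le\omega_k$, so every result below applies to both.

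### 2.2 Overdamped and underdamped dynamics

Put $z_k=\sqrt{\nu_k^2+a}\,\xi_k$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{dN}$. The target becomes $\pi=Z^{-1}e^{-W}\gamma$, and the two preconditioned dynamics of [1] read
$$
\mathrm dz=-(z+\nabla W)\,\mathrm dt+\sqrt2\,\mathrm dB, \tag{2.1}
$$
$$
\mathrm dz=v\,\mathrm dt,\qquad \mathrm dv=-(z+\nabla W)\,\mathrm dt-v\,\mathrm dt+\sqrt2\,\mathrm dB. \tag{2.2}
$$
Their invariant distributions are $\pi$ and $\mu=\pi\otimes\gamma$. The generator and Dirichlet form of (2.1) are
$$
\mathcal L=\Delta-(z+\nabla W)\cdot\nabla,\qquad \mathcal E(f)=\int|\nabla f|^2\,\mathrm d\pi .
$$
For nonsmooth $U$, the semigroup of (2.1) means the one associated with $\mathcal E$. Test functions in functional inequalities are bounded and Lipschitz.

### 2.3 The free ring polymer

Write $x_j=\sum_k\sigma_{jk}z_k$ and $\sigma_j=(\sigma_{jk})_k\in\mathbb R^N$. Put $\kappa=(8+a\beta^2)^{-1}$.

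**Lemma 2.1.**

(a) *The norm $\sigma=|\sigma_j|$ does not depend on $j$, and $\frac1{a\beta}\le\sigma^2\le\frac1{a\beta}+\frac\beta3$.*

(b) *We have $\sum_j|x_{j+1}-x_j|^2\le4\tau|z|^2$, and $|\sigma_{j+m}-\sigma_j|^2\le4m\tau$ for $m\ge1$.*

(c) *Let $D\le N$. Then $\sigma_0,\dots,\sigma_{D-1}$ are linearly independent. For $0\le j<i<D$, the $\gamma$-law of $x_i$ given $x_0,\dots,x_j$ is an isotropic Gaussian with variance at least $\kappa\tau\min(i-j,D-i)$ in each coordinate.*

By (a), any function $\Phi=\tau\sum_j\varphi(x_j)$ satisfies
$$
|\nabla\Phi|\le\sigma\tau\sum_j|\nabla\varphi(x_j)|,\qquad 
(\Delta-z\cdot\nabla)\Phi=\tau\sum_j\big(\sigma^2\Delta\varphi-q\cdot\nabla\varphi\big)(x_j). \tag{2.3}
$$

## 3 Uniform-in-$N$ ergodicity with singular potentials

### 3.1 Assumptions and ergodicity results

The potential $U$ may depend on $N$ and $D$, typically through a softening length. Below, $G$ is a standard Gaussian vector in $\mathbb R^d$.

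**Assumption.** There are a nonincreasing function $\Theta$ with $\int_0^1\Theta<\infty$ and a constant $A$ such that

- (i) $\sup_q\mathbb E|U(q+\sqrt t\,G)|\le\Theta(t)$ for all $t>0$;
- (ii) $\tau\|U\|_\infty\le A$.

Assumption (i) is the Kato condition with the supremum moved inside the time integral. It holds for bounded $U$, for $U\in L^p$ with $p\ge1$ and $p>d/2$, and for $|q|^{-s}$ with $0<s<\min(2,d)$. Assumption (ii) lets the height of the potential grow linearly in $D$. Some cap is unavoidable, since $Z=\infty$ for a bare Coulomb attraction.

Our main example is the *Coulomb system*
$$
U(q)=\sum_{l}g_l\big(|L_lq-y_l|^2+\epsilon^2\big)^{-1/2},\qquad \bar g=\sum_l|g_l|, \tag{3.1}
$$
where the sum is finite, $y_l\in\mathbb R^3$, and each $L_l:\mathbb R^d\to\mathbb R^3$ is linear with $L_lL_l^{\mathrm T}=I_3$. This includes any number of charges interacting with each other and with fixed nuclei. It satisfies (i) with $\Theta(t)=\bar g\,t^{-1/2}$, and (ii) with $A=\bar g$ as soon as $\epsilon\ge\tau$.

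| Potential | Dynamics | Grid | Uniform behavior | Theorem |
|---|---|---|---|---|
| (i), (ii) | overdamped | $D\le N$ | exponential decay of variance | 3.1 |
| (3.1), $\epsilon^2\ge\tau$ | underdamped | $D\le N$ | decay $e^{-ct^{1/5}}$ | 3.2 |
| (3.1), $g_l>0$, $y_l=0$, $\epsilon\ge0$ | overdamped | any | exponential decay of entropy | 3.3 |
| planar power law, $s>2$ | both | $D\le N$ | no uniform convergence | 4.1 |

*Table 1: Dimension-free ergodicity with singular potentials.*

### 3.2 Uniform ergodicity of the overdamped PIMD

**Theorem 3.1.** *Let $D\le N$ and assume (i), (ii). Choose $\delta>0$ with $8e^{2A}\int_0^\delta\Theta(\kappa t)\,\mathrm dt\le1$. Then*
$$
\lambda\operatorname{Var}_\pi(f)\le\mathcal E(f),\qquad \lambda=(2e^{2A})^{-4-2\beta/\delta}.
$$
*Hence the semigroup of (2.1) satisfies $\operatorname{Var}_\pi(P_tf)\le e^{-2\lambda t}\operatorname{Var}_\pi(f)$, with a rate that depends only on $a,\beta,A,\Theta$.*

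*Proof.* All expectations are taken under $\gamma$.

**1. Revealing the beads one at a time.** Apply the Gram–Schmidt procedure to $\sigma_0,\dots,\sigma_{D-1}$ and complete the result to an orthonormal basis. This splits $z$ into independent standard Gaussian blocks $\zeta_0,\dots,\zeta_{D-1}\in\mathbb R^d$ and $\zeta_D\in\mathbb R^{d(N-D)}$. For $j<D$, knowing $\zeta_0,\dots,\zeta_j$ is the same as knowing $x_0,\dots,x_j$.

Let $\mathbb E_j$ be the conditional expectation given $\zeta_0,\dots,\zeta_j$, with $\mathbb E_{-1}=\mathbb E$. Let $\nabla_j$ be the gradient in $\zeta_j$, so that $|\nabla f|^2=\sum_j|\nabla_jf|^2$. Put
$$
\rho=e^{-W},\qquad w_j=\exp\Big(-\tau\sum_{i\le j}U(x_i)\Big)\quad(-1\le j<D),\qquad w_D=\rho .
$$
Assumption (ii) and Lemma A.1, applied with $F=|U|$ and $p=2$, give
$$
e^{-A}\le \frac{w_j}{w_{j-1}}\le e^A,\qquad \mathbb E_j\big[(\rho/w_j)^{\pm2}\big]\le K:=(2e^{2A})^{2+2\beta/\delta}. \tag{3.2}
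$$

**2. A weighted martingale inequality.** Define
$$
M_j=\mathbb E_jf-\mathbb Ef,\qquad \Delta_j=M_j-M_{j-1},\qquad S_j=(\mathbb E_j\rho^2)^{1/2},\qquad r_j=S_j/S_{j-1}.
$$
Since $\mathbb E_{j-1}r_j^2=1$, we have $\mathbb E_{j-1}r_j=1-\frac12\mathbb E_{j-1}(r_j-1)^2$. Together with $\mathbb E_{j-1}\Delta_j=0$, this gives
$$
\begin{aligned}
\mathbb E_{j-1}[r_jM_j^2]
&=M_{j-1}^2+\mathbb E_{j-1}\Big[-\tfrac12M_{j-1}^2(r_j-1)^2+2M_{j-1}(r_j-1)\Delta_j+r_j\Delta_j^2\Big]\\
&\le M_{j-1}^2+\mathbb E_{j-1}\big[(2+r_j)\Delta_j^2\big].
\end{aligned}
$$
Multiply by $S_{j-1}$, take expectations and sum over $j$. Since $S_D=\rho$, $M_{-1}=0$ and $S_j\le K^{1/2}w_j$, we obtain
$$
Z\operatorname{Var}_\pi(f)\le\mathbb E[\rho M_D^2]\le\sum_{j=0}^D\mathbb E\big[(2S_{j-1}+S_j)\Delta_j^2\big]\le3e^AK^{1/2}\sum_{j=0}^D\mathbb E[w_{j-1}\Delta_j^2]. \tag{3.3}
$$

**3. From increments to gradients.** The Gaussian Poincaré inequality in $\zeta_j$ gives $\mathbb E_{j-1}\Delta_j^2\le\mathbb E_{j-1}|\mathbb E_j\nabla_jf|^2$. By the Cauchy–Schwarz inequality and (3.2),
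$$
|\mathbb E_j\nabla_jf|^2\le\mathbb E_j\Big[\frac{w_j}\rho\Big]\,\mathbb E_j\Big[\frac\rho{w_j}|\nabla_jf|^2\Big]\le\frac{K^{1/2}}{w_j}\,\mathbb E_j\big[\rho|\nabla_jf|^2\big].
$$
Therefore $\mathbb E[w_{j-1}\Delta_j^2]\le e^AK^{1/2}\,\mathbb E[\rho|\nabla_jf|^2]$. Substituting into (3.3) yields $\operatorname{Var}_\pi(f)\le3e^{2A}K\,\mathcal E(f)\le\lambda^{-1}\mathcal E(f)$. ∎

The Holley–Stroock argument pays for the worst value of $W$. The argument above pays only for its conditional exponential moments, which stay bounded because a Brownian loop spends little time near a singularity.

### 3.3 Uniform ergodicity of the underdamped PIMD

The Hessian of (3.1) is of order $\epsilon^{-3}$, so the hypocoercive estimate of [1] is not uniform in $\epsilon$. We use moments of the force instead.

**Theorem 3.2.** *Let $D\le N$, and let $U$ be a Coulomb system (3.1) with $\epsilon^2\ge\tau$. There are $c,C>0$, depending only on $a,\beta,\bar g$, such that the semigroup of (2.2) satisfies*
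$$
\|P_tf-\mu(f)\|_{L^2(\mu)}\le Ce^{-ct^{1/5}}\|f\|_\infty\qquad\text{for all }t\ge0\text{ and all bounded }f .
$$

In particular, a stationary time average of $f$ over $[0,T]$ has mean square error at most $C\|f\|_\infty^2/T$, uniformly in $N$, $D$ and $\epsilon$.

*Proof.* Theorem 3.1 and (3.2) apply with $A=\bar g\sqrt\beta$.

**1. Tails of the force.** Put $r_n=2^{-n}$ and $F_n(y)=r_n^{-2}\mathbf 1_{|y|\le r_n}$ on $\mathbb R^3$. Then
$$
(|y|^2+\epsilon^2)^{-1}\le1+4\sum_{n\ge0:\ r_n\ge\epsilon}F_n(y).
$$
Fix $l$ and one such $n$, and let $X_n=\tau\sum_jF_n(L_lx_j-y_l)$. We have $\tau F_n\le1$. The averages of $F_n$ against Gaussians of variance $t$ are at most $\min(r_n^{-2},r_nt^{-3/2})$, and this function has integral $3$ over $(0,\infty)$. Lemma A.1, with $p=\kappa/40$ and $\delta=\beta$, gives $\mathbb Ee^{cX_n}\le C$ under $\gamma$. Moreover $\mathbb EX_n\le\beta\sigma^{-3}r_n$. Hence, for $p\ge1$,
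$$
\|X_n\|_{L^p(\gamma)}\le(\mathbb EX_n)^{\frac1{2p}}\big(\mathbb EX_n^{2p-1}\big)^{\frac1{2p}}\le Cp\,2^{-\frac n{2p}} .
$$
Now $|\nabla U|\le\sum_l|g_l|(|L_lq-y_l|^2+\epsilon^2)^{-1}$. Summing over $n$ and $l$ and using (2.3), we get $\|\nabla W\|_{L^p(\gamma)}\le Cp^2$.

By (3.2), $\|\mathrm d\pi/\mathrm d\gamma\|_{L^2(\gamma)}\le K$, so the same bound holds under $\pi$. Markov's inequality with $p$ of order $\sqrt R$ gives $\pi(|\nabla W|>R)\le Ce^{-c\sqrt R}$. By Hölder's inequality,
$$
b_R:=\big\||\nabla W|\mathbf 1_{|\nabla W|>R}\big\|_{L^4(\pi)}\le Ce^{-c\sqrt R},\qquad R\ge1. \tag{3.4}
$$

**2. An elliptic estimate.** From now on $\|\cdot\|$ is the $L^2$ norm for $\pi$ or $\mu$, with the Hilbert–Schmidt norm on matrices. Let $\phi$ be bounded and $u=(1-\mathcal L)^{-1}\phi$. Then
$$
\|u\|_\infty\le\|\phi\|_\infty,\qquad\|\mathcal Lu\|\le\|\phi\|,\qquad\|\nabla u\|\le\tfrac12\|\phi\| .
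$$
For fixed $N$ and $\epsilon$, all derivatives of $W$ are bounded. Thus $C_c^\infty$ is a core for $\mathcal L$, $u\in H^2(\pi)$, and $\nabla u$ is bounded by the reverse local Poincaré inequality [4, §4.7]. These qualitative facts justify the integrations by parts below.

Bochner's formula and one further integration by parts give
$$
\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\|\nabla u\|^2-\int\Big(\nabla^2u[\nabla W,\nabla u]+(\nabla W\cdot\nabla u)\,\mathcal Lu\Big)\mathrm d\pi .
$$
Hence $\|\nabla^2u\|^2-\|\mathcal Lu\|^2\le\big\||\nabla W||\nabla u|\big\|\,(\|\nabla^2u\|+\|\mathcal Lu\|)$, and so
$$
\|\nabla^2u\|\le\|\mathcal Lu\|+\big\||\nabla W||\nabla u|\big\|\le\|\mathcal Lu\|+R\|\nabla u\|+b_R\|\nabla u\|_{L^4}.
$$
Next, the identity $\int|\nabla u|^4\mathrm d\pi=-\int u\big(|\nabla u|^2\mathcal Lu+2\nabla^2u[\nabla u,\nabla u]\big)\mathrm d\pi$ gives
$$
\|\nabla u\|_{L^4}^2\le\|u\|_\infty\big(\|\mathcal Lu\|+2\|\nabla^2u\|\big).
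$$
By Young's inequality, $b_R\|\nabla u\|_{L^4}\le\frac14\|\mathcal Lu\|+\frac12\|\nabla^2u\|+b_R^2\|u\|_\infty$. Absorbing the Hessian term, we obtain
$$
\|\nabla^2u\|\le(R+3)\|\phi\|+2b_R^2\|\phi\|_\infty. \tag{3.5}
$$

**3. The modified norm.** By approximation, we may take $f\in C_c^\infty$. Then $h=P_tf-\mu(f)$ is smooth, with bounded derivatives in $(z,v)$ on finite time intervals. It solves $\partial_th=(\mathcal T+\mathcal S)h$, where
$$
\mathcal T=v\cdot\nabla_z-(z+\nabla W)\cdot\nabla_v,\qquad\mathcal S=\Delta_v-v\cdot\nabla_v
$$
are respectively antisymmetric and symmetric in $L^2(\mu)$. Let $\phi$ be the average of $h$ over $v$, and put
$$
h^\perp=h-\phi,\qquad u=(1-\mathcal L)^{-1}\phi,\qquad I=\langle h,v\cdot\nabla u\rangle .
$$
Then $\|\phi\|_\infty\le2\|f\|_\infty$ and $|I|\le\frac12\|h^\perp\|\|\phi\|\le\frac14\|h\|^2$. The Gaussian Poincaré inequality in $v$ gives $\frac{\mathrm d}{\mathrm dt}\frac12\|h\|^2\le-\|h^\perp\|^2$.

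We have $\mathcal S(v\cdot\nabla u)=-v\cdot\nabla u$ and $\mathcal T(v\cdot\nabla u)=\mathcal Lu+(\nabla^2u[v,v]-\Delta u)$. The last bracket has zero average over $v$ and norm $\sqrt2\|\nabla^2u\|$. Thus
$$
\dot I=-I-\langle\phi,\mathcal Lu\rangle-\big\langle h^\perp,\nabla^2u[v,v]-\Delta u\big\rangle+\langle h,v\cdot\nabla\dot u\rangle .
$$
Since $\pi(\phi)=0$, Theorem 3.1 gives $-\langle\phi,\mathcal Lu\rangle\ge\frac\lambda{1+\lambda}\|\phi\|^2$.

For the last term, note that $\dot\phi$ is the $v$-average of $\mathcal Th$. The term therefore equals $-\langle\dot\phi,\dot u\rangle=-\|\dot u\|^2-\|\nabla\dot u\|^2$. Its absolute value is also at most $\|h^\perp\|\|\nabla\dot u\|$. Hence $\|\nabla\dot u\|\le\|h^\perp\|$, and the term is at least $-\|h^\perp\|^2$.

With (3.5) and Young's inequality, we arrive at
$$
\dot I\ge c_0\|\phi\|^2-C_0R^2\|h^\perp\|^2-4b_R^4\|f\|_\infty^2,\qquad 0<c_0\le1\le C_0 .
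$$
Set $\eta=(2C_0R^2)^{-1}$ and $\mathcal H=\frac12\|h\|^2-\eta I$. Then $\frac14\|h\|^2\le\mathcal H\le\|h\|^2$ and
$$
\dot{\mathcal H}\le-c_0\eta\,\mathcal H+4\eta\, b_R^4\|f\|_\infty^2 .
$$
Grönwall's lemma gives $\|h\|^2\le C(e^{-ct/R^2}+b_R^4)\|f\|_\infty^2$. Take $R=\max(1,t^{2/5})$ and use (3.4). ∎

### 3.4 Extension to the bare Coulomb repulsion

The next theorem covers the test problem of [1] with $0.2$ replaced by any $\epsilon\ge0$, as well as any number of like charges in a trap.

**Theorem 3.3.** *Let $U$ be given by (3.1) with $g_l>0$, $y_l=0$ and $\epsilon\ge0$. There is $\lambda>0$, depending only on $a,\beta,\bar g$, such that for all odd $N$ and $D$,*
$$
\lambda\operatorname{Ent}_\pi(f^2)\le2\,\mathcal E(f).
$$
*Hence the semigroup of (2.1) satisfies $\operatorname{Ent}_\pi(P_tf)\le e^{-2\lambda t}\operatorname{Ent}_\pi(f)$ for $f\ge0$.*

*Proof.* Since $e^{-W}\le1$, dominated convergence reduces the proof to $\epsilon>0$. Write $\mathcal L_0=\Delta-z\cdot\nabla$ and $\varrho(y)=(|y|^2+\epsilon^2)^{1/2}$ on $\mathbb R^3$. Since $\gamma(W)\le\beta\bar g/\sigma\le C$, Jensen's inequality gives $c\le Z\le1$.

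**1. A defective log-Sobolev inequality.** We have $\Delta\varrho^{-1}\le0$ and $-y\cdot\nabla\varrho^{-1}\le\varrho^{-1}$, so (2.3) gives $\mathcal L_0W\le W$. For $\Phi$ smooth with bounded derivatives,
$$
\int(\mathcal L_0\Phi-\nabla W\cdot\nabla\Phi)f^2\,\mathrm d\pi=-2\int f\,\nabla f\cdot\nabla\Phi\,\mathrm d\pi. \tag{3.6}
$$
The choice $\Phi=W$ and Young's inequality yield
$$
\pi(|\nabla W|^2f^2)\le2\pi(Wf^2)+4\mathcal E(f). \tag{3.7}
$$
The function $\varphi=\log(1+\varrho)$ satisfies $|\nabla\varphi|\le1$, $y\cdot\nabla\varphi\le1$ and $\Delta\varphi\ge2\varrho^{-1}-3$. So $\Phi=\tau\sum_{j,l}g_l\varphi(L_lx_j)$ has $|\nabla\Phi|\le C$ and $\mathcal L_0\Phi\ge2\sigma^2W-C$. For this $\Phi$, (3.6) gives
$$
\pi(Wf^2)\le\tfrac14\pi(|\nabla W|^2f^2)+C\big(\mathcal E(f)+\pi(f^2)\big).
$$
Together with (3.7), this bounds both $\pi(Wf^2)$ and $\pi(|\nabla W|^2f^2)$ by $C(\mathcal E(f)+\pi(f^2))$.

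Put $u=Z^{-1/2}e^{-W/2}f$. The Gaussian log-Sobolev inequality gives
$$
\begin{aligned}
\operatorname{Ent}_\pi(f^2)&=\operatorname{Ent}_\gamma(u^2)+\pi\big((W+\log Z)f^2\big)\\
&\le2\pi\big(|\nabla f-\tfrac12f\nabla W|^2\big)+\pi(Wf^2)\le C\big(\mathcal E(f)+\pi(f^2)\big).
\end{aligned} \tag{3.8}
$$

**2. A weak Poincaré inequality.** Integration by parts gives
$$
\int\frac{|\nabla W|^2}{(1+W)^2}\,\mathrm d\gamma=\int\frac{\mathcal L_0W}{1+W}\,\mathrm d\gamma\le1 .
$$
For $R\ge1$, let $\chi=(1-R^{-1}\log(1+W))_+$. Then $\gamma(|\nabla\chi|^2)\le R^{-2}$ and $\gamma((1-\chi)^2)\le\gamma(W)/R$. Also $W\le e^R$ wherever $\chi>0$. Applying the Gaussian Poincaré inequality to $f\chi$, we find
$$
\operatorname{Var}_\pi(f)\le\frac2Z\Big(\operatorname{Var}_\gamma(f\chi)+\gamma\big(f^2(1-\chi)^2\big)\Big)\le4e^{e^R}\mathcal E(f)+\frac CR\|f\|_\infty^2. \tag{3.9}
$$

**3. Removing the defect.** Let $f\ge0$ satisfy $\pi(f>0)\le\frac12$ and $\pi(f^2)=1$, and let $B\ge e$. The support condition gives $\pi((f\wedge B)^2)\le2\operatorname{Var}_\pi(f\wedge B)$. Moreover,
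$$
\pi(f^2\mathbf 1_{f>B})\le\frac{\operatorname{Ent}_\pi(f^2)+1}{\log B}.
$$
By (3.8) and (3.9),
$$
1\le8e^{e^R}\mathcal E(f)+\frac{CB^2}R+\frac{C(\mathcal E(f)+1)}{\log B}.
$$
Choosing first $B$ and then $R$ large shows that $\mathcal E(f)\ge c$.

For a general $f$ with median $m$, apply this bound to the normalized functions $(f-m)_\pm$. We obtain $c\operatorname{Var}_\pi(f)\le\mathcal E(f)$. Finally, Rothaus' lemma [4, §5.1] states that
$$
\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi\big((f-\pi(f))^2\big)+2\operatorname{Var}_\pi(f).
$$
Applying (3.8) to $f-\pi(f)$ completes the proof. ∎

## 4 Limits of uniform ergodicity

### 4.1 Planar potentials at and beyond the inverse square

**Theorem 4.1.** *Let $d=2$, $D\le N$, and $U(q)=g(|q|^2+\epsilon^2)^{-s/2}$ with $g>0$ and $0<\epsilon^2\le\tau$. Put*
$$
\delta_D=\begin{cases}\exp\big(-cD^{\frac{s-2}{s+2}}\big),&s>2,\\[2pt] D^{\,2-\sqrt g/480},&s=2,\ g\ge1 .\end{cases}
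$$
*For all large $D$, there is a Lipschitz function $F(z)\in[0,1]$ with $\operatorname{Var}_\pi(F)\ge c$ and $\mathcal E(F)\le C\delta_D$. Consequently, the spectral gap of (2.1) is at most $C\delta_D$, and both (2.1) and (2.2) satisfy*
$$
\|P_tF-\pi(F)\|_{L^2}\ge c-C(1+t)\sqrt{\delta_D}.
$$
*The positive constants, and the threshold for $D$, depend only on $a,\beta,g,s$.*

*Proof.* Let $\mathsf d(z)$ be the distance from the origin to the closed polygon $x_0x_1\cdots x_{D-1}$. It is $\sigma$-Lipschitz. On $\{\mathsf d>0\}$, the winding number of the polygon around the origin is locally constant. For $0<r\le1$, the function
$$
F=\mathbf 1_{\{\text{winding number}=1\}}\min(1,\mathsf d/r)
$$
is therefore $\sigma/r$-Lipschitz, and $\nabla F=0$ almost everywhere on $\{\mathsf d\ge r\}$.

**1. Two sectors have mass of order one.** By Lemma 2.1(a),(b) and Dudley's bound for Gaussian suprema, there is $R_0\le C$ such that the symmetric set $\Omega=\{\max_j|x_j|\le R_0\}$ has $\gamma(\Omega)\ge\frac12$.

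Let $z_*$ represent either a circle of radius $2R_0+2$ about the origin, traversed once counterclockwise, or a constant loop at that distance. In both cases $|z_*|\le C$, and the Cameron–Martin inequality for symmetric sets gives
$$
\gamma(z_*+\Omega)\ge\tfrac12e^{-|z_*|^2/2}.
$$
On $z_*+\Omega$ we have $\mathsf d\ge1$, hence $W\le\beta g$, and the winding number is $1$ or $0$ respectively. Thus $c\le Z\le1$ and $\operatorname{Var}_\pi(F)\ge c$.

**2. The cost of changing sector.** If $\mathsf d<r$, then some link is longer than $r$ or some bead lies within $2r$ of the origin. By Lemma 2.1(b),
$$
\mathcal E(F)\le\frac C{r^2}\Big(De^{-r^2/(8\tau)}+\int_{\{\min_j|x_j|<2r\}}e^{-W}\mathrm d\gamma\Big). \tag{4.1}
$$
For $s>2$, take $r=\tau^{2/(s+2)}$, which is at least $\epsilon$ when $\tau\le1$. In the integral, $W\ge g\tau(5r^2)^{-s/2}$. Since
$$
r^2/\tau=\tau r^{-s}=\tau^{-(s-2)/(s+2)},
$$
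we get $\mathcal E(F)\le C\delta_D$.

**3. The critical exponent.** For $s=2$, put $\alpha=\sqrt g$, $\ell=\log D$ and $r^2=\alpha\tau\ell$. Let $J=\{m\in\mathbb N:\alpha\ell\le m<D\}$. For large $D$ we have $\ell/2\le\sum_{m\in J}1/m\le\ell$. Define
$$
Q_j=\sum_{m\in J}\frac{|x_{j+m}-x_j|^2}{m^2\tau}.
$$
Lemma 2.1(b) gives $\gamma(Q_j)\le8\ell$. Combined with the discrete Hardy inequality, it also gives $Q_j\le16|z|^2$, so the seminorm $\sqrt{Q_j}$ is $4$-Lipschitz. By Gaussian concentration, $\gamma(Q_j>49\alpha\ell)\le D^{-\alpha/2}$.

Suppose that $|x_j|<2r$ and $Q_j\le49\alpha\ell$. Then
$$
\sum_{m\in J}\frac{|x_{j+m}|^2+\epsilon^2}{m^2\tau}\le2Q_j+\frac{9r^2}\tau\sum_{m\in J}\frac1{m^2}\le120\alpha\ell .
$$
The Cauchy–Schwarz inequality now gives
$$
W\ge\frac{g(\ell/2)^2}{120\alpha\ell}=\frac{\alpha\ell}{480}.
$$
The bracket in (4.1) is thus at most $D^{1-\alpha/8}+D^{1-\alpha/2}+D^{-\alpha/480}$, and again $\mathcal E(F)\le C\delta_D$.

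**4. Slow relaxation.** For (2.1), the spectral theorem gives $\|P_tF-F\|^2\le t\,\mathcal E(F)$. For (2.2), the generator maps $F$ to $v\cdot\nabla F$. After mollifying $F$, this gives $\|P_tF-F\|\le t\sqrt{\mathcal E(F)}$. The triangle inequality finishes the proof. ∎

For $0<s<2$ and $\epsilon^2=\tau$, the same potential satisfies (i) and (ii) with $\Theta(t)=C_sg\,t^{-s/2}$ and $A=g\beta^{1-s/2}$. Theorems 3.1 and 4.1 therefore identify the threshold.

**Corollary 4.2.** *Let $d=2$, $D=N$, $s>0$ and $U(q)=g(|q|^2+\beta/N)^{-s/2}$. The spectral gap of the overdamped PIMD is bounded below uniformly in $N$ for every $g>0$ if and only if $s<2$.*

### 4.2 Variance cannot be replaced by entropy

**Proposition 4.3.** *There are potentials satisfying (i) and (ii), with fixed $\Theta$ and $A$, for which the log-Sobolev constant of $\pi$ tends to zero as $N=D\to\infty$.*

*Proof.* Take $d=3$, $a=\beta=1$, and a point $q_0$ with $|q_0|=N^{5/4}$. Let $0\le\psi\le1$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Define
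$$
U(q)=-q_0\cdot(q-q_0)\,\psi\big(\sqrt N(q-q_0)\big).
$$
Then $|U|\le2N^{3/4}$ and $\|U\|_{L^2}\le C$. So (i) and (ii) hold with $\Theta(t)=Ct^{-3/4}$ and $A=2$.

Let $z_*=(q_0,0,\dots,0)$, and let $\nu$ be the Gaussian measure with mean $z_*$ and covariance $N^{-6/5}I$. Outside an event of $\nu$-probability at most $CNe^{-cN^{1/5}}$, all beads lie within $N^{-1/2}$ of $q_0$, and then $\nabla W=-z_*$. Since $|\nabla W|\le CN^{5/4}$ everywhere, the relative Fisher information satisfies
$$
\int\big|-N^{6/5}(z-z_*)+z+\nabla W\big|^2\,\mathrm d\nu\le CN^{11/5}.
$$
On the other hand, the relative entropy is
$$
H(\nu|\pi)=H(\nu|\gamma)+\nu(W)+\log Z\ge\tfrac12N^{5/2}-4N^{3/4}.
$$
The ratio of the two tends to zero. ∎

## 5 Conclusion

Dimension-free ergodicity of PIMD survives Coulomb singularities, and for the overdamped dynamics it survives every singularity of Kato type, once the potential is capped at height $O(D)$. In the plane it breaks down at the inverse square, where the winding number of the ring polymer can freeze. We have not determined whether the underdamped rate in Theorem 3.2 can be made exponential. The planar case $s=2$ with small coupling, and cores of Lennard-Jones type in three dimensions, also remain open.

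## Appendix A. Additional proofs for Sections 2 and 3

*Proof of Lemma 2.1.* (a) Pairing the sine and cosine modes gives
$$
|\sigma_j|^2=\frac1{a\beta}+\frac2\beta\sum_{n=1}^{(N-1)/2}\frac1{\nu_{2n}^2+a}.
$$
The upper bound follows from $\nu_{2n}\ge\pi n/\beta$.

(b) We have $\int_0^\beta|x'|^2=\sum_k\omega_k^2|\xi_k|^2\le4|z|^2$. Apply the Cauchy–Schwarz inequality on the relevant intervals of imaginary time.

(c) It suffices to treat $d=1$. The grid values of $c_0,\dots,c_{D-1}$ are orthonormal for the weight $\tau$. So any periodic sequence $(h_n)$ is interpolated by these modes, which proves the linear independence. For $k<D$ we have $\nu_k\le\omega_k\le\frac4\tau\sin\frac{\omega_k\tau}2$. By the discrete Parseval identity, the $z$-coordinates $y$ of the interpolant satisfy
$$
|y|^2\le\frac4\tau\sum_n(h_{n+1}-h_n)^2+a\tau\sum_nh_n^2 .
$$
Take $m=\min(i-j,D-i)$ and $h_n=(1-|n-i|/m)_+$ for $0\le n<D$. Then $y$ is orthogonal to $\sigma_0,\dots,\sigma_j$, and $\sigma_i\cdot y=1$. Moreover,
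$$
|y|^2\le\frac8{m\tau}+am\tau\le\frac1{\kappa m\tau}.
$$
The conditional variance is the squared distance from $\sigma_i$ to the span of $\sigma_0,\dots,\sigma_j$, so it is at least $|y|^{-2}$. ∎

The following is a version of Khas'minskii's lemma that does not need the Markov property.

**Lemma A.1.** *Let $D\le N$. Suppose $F\ge0$ satisfies $\tau F\le A$ and $\sup_q\mathbb EF(q+\sqrt t\,G)\le\Theta(t)$, with $\Theta$ nonincreasing. Let $p,\delta>0$ satisfy $4pe^{pA}\int_0^\delta\Theta(\kappa t)\,\mathrm dt\le1$. Then, under $\gamma$,*
$$
\mathbb E_j\exp\Big(p\tau\sum_{j<i<D}F(x_i)\Big)\le(2e^{pA})^{2+2\beta/\delta},\qquad-1\le j<D .
$$

*Proof.* Put $Y_i=e^{p\tau F(x_i)}-1$, so that $0\le Y_i\le pe^{pA}\tau F(x_i)$. Let $j\ge0$, and let $J\subset\{j+1,\dots,D-1\}$ have $n\le\delta/\tau$ elements. Each value of $\min(i-j,D-i)$ occurs at most twice. By Lemma 2.1(c),
$$
\mathbb E_j\sum_{i\in J}Y_i\le2pe^{pA}\tau\sum_{m=1}^n\Theta(\kappa\tau m)\le\frac12 .
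$$
Expand $\prod_{i\in J}(1+Y_i)$ into ordered products, and apply this estimate repeatedly, starting with the largest index. The terms of degree $k$ contribute at most $2^{-k}$, so
$$
\mathbb E_j\prod_{i\in J}(1+Y_i)\le2 .
$$
Now split the positive indices larger than $j$ into at most $1+2\beta/\delta$ consecutive blocks, each of size at most $\max(1,\lfloor\delta/\tau\rfloor)$. Conditionally on the preceding beads, each block contributes a factor at most $\max(2,e^{pA})$. The index $0$, if present, contributes at most $e^{pA}$. ∎
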